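# The Limits of ℓ₁ Separation for Random Graphs with Skewed Degree Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hopcroft and McSherry recover a planted partition into $k$ parts when the neighbor distributions of different parts are $\epsilon$ apart in $\ell_1$. Their requirement worsens as the degrees become skewed and as the smallest part shrinks. We determine how far it can be improved for undirected graphs on $n$ nodes.

When skew and part sizes are unrestricted, the minimum expected degree needed for exact recovery is
$$\Theta\left(\frac{k}{\epsilon}+\frac{\sqrt{k\log n}+\log n}{\epsilon^2}\right).$$
Here the expected degrees are known, running time is unlimited, $k\ge6$, $\epsilon\le1/16$, and the expression is at most $n$. In polynomial time, and without the expected degrees, $O((k+\log n)/\epsilon^2)$ suffices. This is optimal for fixed $\epsilon$. For vanishing $\epsilon$ and $k\le n^{1/2-\Omega(1)}$, we construct instances on which polynomials of degree $n^{\Omega(1)}$ fail at expected degree $\Omega(\min\{n,k/\epsilon^2\})$.

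## 1. Introduction

Large networks are uneven in two ways. Their degrees range over many orders of magnitude, and so do the sizes of their communities. A natural notion of community refers to neither: two nodes belong together if a random walk leaves them with the same distribution. How many edges must each node have before such communities can be identified?

Dasgupta, Hopcroft and McSherry [12, Corollary 3] gave a sufficient condition. Suppose the distributions of the $k$ parts are pairwise $\epsilon$ apart in $\ell_1$. Their normalized spectral algorithm finds the parts, with failure probability about $\delta$, if
$$\epsilon\ \ge\ c\sqrt{k\,d_{avg}}\left(\frac{n}{s_{\min}}+\frac{\log^6(n/\delta)}{d_{\min}}\right). \tag{1}$$
Here $d_{avg}$ and $d_{\min}$ are the average and least expected degrees, and $s_{\min}$ is the least total degree of a part. They also assume that a random bisection of the nodes splits the degree of every part roughly evenly. Even for equal parts and equal degrees, (1) requires degree of order $(k^3+k\log^{12}n)/\epsilon^2$. It requires more when the degrees are skewed or some part is small.

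In this paper we find the limits of conditions of this kind. We prove two lower bounds, one against all algorithms and one against low-degree polynomials. We then give algorithms that meet them up to constant factors. Neither $s_{\min}$ nor $d_{avg}$ appears in the answers.

### 1.1. The Separation

Three observations explain the results.

First, the edges of a node resemble samples from its neighbor distribution, and two distributions on $k$ points can be compared with $o(k)$ samples. In a graph, however, a pair of nodes is tried only once. A row with unknown edge probabilities in $\{0,1\}$ can therefore imitate a row with probabilities $1/2$. This forces degree $k/\epsilon$.

Second, a Hadamard pattern spreads an $\ell_1$ separation of $\epsilon$ over about $k$ eigenvalues, each of order $\epsilon/\sqrt k$. At degree $d$ the normalized noise has norm about $1/\sqrt d$. It hides all of these eigenvalues until $d$ reaches $k/\epsilon^2$.

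Third, small parts create no further obstacle. Suppose we know the partition outside a set $T$. Counting edges into the known parts reveals the differences between rows outside $T$, and a low rank approximation reveals those inside $T$. As $T$ shrinks we ask less of the approximation, so fewer nodes are misplaced and $T$ shrinks again.

### 1.2. Related Work

For general block matrices, McSherry [21] and Vu [27] give recovery conditions in the Euclidean norm. Both require row distance at least of order $\sigma\sqrt{n/s}$, where $\sigma^2$ bounds the variances and $s$ is the smallest part size. In a sparse graph with edge probabilities of order $d/n$, this forces $s=\Omega(n/d)$. Abbe and Sandon [1] find the sharp threshold for a fixed number of parts of linear size. Skewed degrees are treated further in [9, 11, 16], with guarantees that depend on part sizes. Small parts are treated in [2, 17, 18, 22], for dense clusters in a background of uniform density. Our upper bounds allow an arbitrary block matrix, arbitrary weights and arbitrary sizes at once.

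The closest low-degree lower bound is that of Chin, Mossel, Sohn and Wein [10]. They prove hardness below the Kesten–Stigum bound for the symmetric block model with $k\le n^{1/2-\Omega(1)}$; see also [6, 20]. In $\ell_1$ terms their hard instances have $\epsilon^2d=O(1)$, while ours have $\epsilon^2d=\Omega(k)$. Sohn and Wein [26] prove Kesten–Stigum hardness at constant degree, where exact recovery is already impossible. We use the cumulant method of Schramm and Wein [25], written in the dual form of [26].

For independent samples, testing closeness of two distributions on $k$ points with error probability $1/n$ takes
$$\Theta\big(k^{2/3}(\log n)^{1/3}\epsilon^{-4/3}+(\sqrt{k\log n}+\log n)\epsilon^{-2}\big)$$
samples [7, 14]. Kumar, Pote and Scarlett [19] apply such testing to clustering distributions. Our threshold shares the second term but has a different first term, and in our problem the $k$ points are themselves hidden. We borrow Paninski's random sign perturbation [23] and a variant of the statistic of [7].

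Refining a spectral partition iteratively is a classical idea [3]. Our clustering step is the greedy rule of Charikar et al. [8], and our exhaustive estimator is a tournament in the style of Birgé [5].

### 1.3. The Model

We use the symmetric extended planted partition model of [12]. An *instance* consists of a partition $\psi$ of a set $V$ of $n$ nodes, positive weights $\omega_u$, and a symmetric matrix $G$ such that
$$M_{uv}=\omega_u\,G_{\psi(u)\psi(v)}\,\omega_v\in[0,1].$$
We observe a symmetric $0/1$ matrix $\widehat M$ with mean $M$, whose entries on and above the diagonal are independent.

Let $d_u=\sum_vM_{uv}$, let $D$ be the diagonal matrix of the $d_u$, and let $P_u=M_u/d_u$. The distribution $P_u$ depends only on $\psi(u)$. Within any one part, $P_u(w)$ is proportional to $d_w$. In particular,
$$P_u-P_v\ \text{ does not change sign within a part.} \tag{2}$$
The instance is *$\epsilon$-separated* if $|P_u-P_v|_1\ge\epsilon$ whenever $\psi(u)\ne\psi(v)$. We write $\mathcal I(n,k,d,\epsilon)$ for the class of $\epsilon$-separated instances with at most $k$ parts and $d_{\min}\ge d$. Throughout, $2\le k\le n$ and $0<\epsilon\le2$.

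**Notation:** $X_u$ is column $u$ of $X$, and $\|X\|$ is the spectral norm. For a vector $x$, a set $A$ and a partition $z$, put $x(A)=\sum_{w\in A}x_w$ and $|x|_z=\sum_{A\in z}|x(A)|$. Logarithms are natural, and $c,C,C_0,\dots$ are absolute positive constants. Finally,
$$\Lambda=\sqrt{k\log n}+\log n,\qquad \Phi=\frac k\epsilon+\frac{\Lambda}{\epsilon^2}.$$

### 1.4. Statement of Results

The first lower bound holds for every algorithm.

**Theorem 1** *Let $k\ge6$, $\epsilon\le1/16$ and $\Phi\le n$. There is a finite family in $\mathcal I(n,k,\Phi/4096,\epsilon)$ whose members have the same $D$, the same $s_{\min}$ and the same number of parts, with the following property. On a uniformly random member, every algorithm recovers $\psi$ with probability at most $2n^{-3/16}$.*

These instances have a part consisting of one node, so they fall outside the bisection assumption of [12]. The second lower bound uses equal degrees and nearly equal parts.

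**Theorem 2** *Let $k=2\cdot4^r$ for an integer $r\ge0$, let $n$ be even, and let $\epsilon\le1/4$ and $0<d\le\min\{n/4,\ k/(128\epsilon^2)\}$. There is a random instance with at most $k$ parts and all $d_u=d$ that is $\epsilon$-separated with probability at least $1-k^2e^{-n/16}$. For three fixed nodes $u,v,v'$, the variable*
$$x=\mathbf 1[\psi(u)=\psi(v)]-\mathbf 1[\psi(u)=\psi(v')]$$
*has $\mathbb E[x^2]=2/k$, and every polynomial $f(\widehat M)$ of degree at most $(n/k^2)^{1/4}$ satisfies*
$$\mathbb E[fx]^2\ \le\ \frac{2k}{n}\,\mathbb E[f^2]\,\mathbb E[x^2].$$

Recovering $\psi$ would determine $x$. For $k\le n^{1/2-\Omega(1)}$, Theorem 2 says that polynomials of degree $n^{\Omega(1)}$ cannot even correlate with it. This is a standard form of evidence for computational hardness [25], though it is not a bound on all efficient algorithms.

The next two theorems supply the matching upper bounds.

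**Theorem 3** *If $d\ge C(k+\log(n/\delta))/\epsilon^2$, then on every instance of $\mathcal I(n,k,d,\epsilon)$ we can recover $\psi$ from $\widehat M$, $k$ and $\epsilon$ in polynomial time, with probability at least $1-\delta$.*

**Theorem 4** *If $d\ge C\Phi$, then on every instance of $\mathcal I(n,k,d,\epsilon)$ an exponential time algorithm recovers $\psi$ from $\widehat M$, $D$ and $k$, with probability at least $1-1/n$.*

Thus $\Phi$ is the information-theoretic threshold throughout the range of Theorem 1. For fixed $\epsilon$ it has order $k+\log n$, and Theorem 3 attains it efficiently. When $\epsilon\to0$ and $k\gg\log n$ the two upper bounds differ. For $k\le n^{1/2-\Omega(1)}$, Theorem 2 indicates that the gap is computational.

If $D$ is given, as it is in [12], the term $k$ can be charged to the high degree nodes.

**Corollary 5** *Let $\bar d$ be the minimum, over the parts, of the average of $d_u$ in the part. For an $\epsilon$-separated instance with at most $k$ parts, we can recover $\psi$ from $\widehat M,D,k,\epsilon,\delta$ in polynomial time, with probability at least $1-\delta$, provided*
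$$\epsilon^2\ \ge\ C\left(\frac{k}{\bar d}+\frac{\log(n/\delta)}{d_{\min}}\right).$$

### 1.5. Paper Outline

Section 2 proves the lower bounds. Section 3 gives the polynomial time algorithm and proves Theorem 3 and Corollary 5. Section 4 discusses what remains open. Theorem 4 is proved in the appendix.

## 2. Constructions and Proofs

Both constructions use the same sign matrix. Let $q=4^r$, let $\langle\cdot,\cdot\rangle$ be the standard symplectic form on $\mathbb F_2^{2r}$, and let $\Omega=\{\pm1\}\times\mathbb F_2^{2r}$. Write $-(s,y)=(-s,y)$, and define
$$H\big((s,y),(s',y')\big)=ss'(-1)^{\langle y,y'\rangle}.$$
This is a symmetric matrix of order $2q$ with $H(a,a)=1$ and $H(-a,b)=-H(a,b)$. Orthogonality of characters gives
$$\frac1{2q}\sum_{w\in\Omega}H(a,w)H(w,b)=\mathbf 1[a=b]-\mathbf 1[a=-b]. \tag{3}$$
So every row sums to zero, and two distinct rows differ in at least half of their entries.

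### 2.1. Proof of Theorem 1

We hide one exceptional node in a large part. Its edge probabilities are perturbed by random signs. A much smaller opposite perturbation, spread over many other nodes, keeps every expected degree fixed.

**Parameters.** Let $m$ be the largest number of the form $2\cdot4^r$ with $2m+2\le k$. Then $m\ge k/12$. Take $H$ of order $m$, indexed by $[m]$. Put $b_0=\lfloor\Lambda/(1024\epsilon^2m)\rfloor$ and consider two choices:
$$\text{(A)}\quad b=1,\ \theta=1;\qquad\qquad \text{(B)}\quad b=b_0,\ \theta=8\epsilon.$$
Use the choice for which $h=\theta mb/(8\epsilon)$ is larger, so that $b\ge1$. Then $h\ge k/(96\epsilon)$ and $h\ge\max\{m,mb_0\}\ge\Lambda/(2048\epsilon^2)$. Hence
$$h\ge\Phi/4096\qquad\text{and}\qquad mb\le h\le\Phi/8\le n/8 .$$

**The instances.** Divide $V$ into three fixed sets:

- $R$, made of blocks $R_1,\dots,R_m$ of size $b$;
- $F$, made of blocks $F_1,\dots,F_m$ of size $\lceil n/(4m)\rceil$;
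- $W$, the remaining nodes.

Then $|R|\le n/8$, $n/4\le|F|\le3n/8$ and $|W|\ge n/2$.

A member of the family is specified by a node $J\in W$ and a vector $\xi\in\{\pm1\}^m$ with sum zero. Its $2m+2$ parts are the $R_j$, the $F_i$, $\{J\}$ and $W\setminus\{J\}$. The edge probability is $h/|W|$ inside $W$ and $h/|F|$ inside $F$. It is zero inside $R$ and between $W$ and $F$. For $w\in R_j$,
$$M_{uw}=\begin{cases}\frac12 & u\in W\setminus\{J\},\\[2pt] \frac12+\frac{\theta\xi_j}{2} & u=J,\\[2pt] \frac12+\frac{H_{ij}}4-\frac{\theta\xi_j}{2|F|} & u\in F_i.\end{cases}$$
Nodes of $W\cup F$ have expected degree $h+|R|/2\in[h,3h/2]$. Nodes of $R$ have expected degree $(|W|+|F|)/2\in[h,n/2]$. Neither value depends on $J$ or $\xi$.

**Separation.** There are four cases.

- The distance between $J$ and $W\setminus\{J\}$ is at least $\theta|R|/(3h)\ge\epsilon$.
- The distance between two blocks of $F$ is at least $|R|/(6h)\ge\epsilon$.
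- Two blocks of $R$ have probabilities differing by at least $\frac12-\frac1{|F|}\ge\frac14$ on half of $F$. Their distance is at least $|F|/(4n)\ge1/16$.
- Nodes of $W$ put no mass on $F$. Nodes of $F$ put at least $2/3$ on $F$ and none on $W$. Nodes of $R$ put at least $1/4$ on each. So nodes from different sets are at distance at least $1/4$.

**The second moment.** Let $Q$ be the law of the graph with $\xi$ replaced by $0$. Let $\mathcal L_J$ be the likelihood ratio, against $Q$, of the law with $J$ fixed and $\xi$ uniform. Write $p_e$ for the edge probabilities under $Q$. For independent copies $\xi,\xi'$, write $\delta_e,\delta_e'$ for the perturbations of $p_e$. Then
$$\mathbb E_Q[\mathcal L_J^2]=\mathbb E_{\xi,\xi'}\prod_e\left(1+\frac{\delta_e\delta'_e}{p_e(1-p_e)}\right),$$
where the product is over the perturbed pairs and every factor is nonnegative.

Each pair in $F\times R$ contributes at most $1+4/(3|F|^2)$, so together they contribute at most $e^{2/3}<2$. The pairs at $J$ contribute $\prod_j(1+\theta^2\xi_j\xi_j')^b$. Dropping the constraint that $\xi$ sums to zero costs a factor of at most $2^m/\binom m{m/2}\le\sqrt{2m}\le\sqrt n$. Therefore
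$$\mathbb E_Q[\mathcal L_J^2]\le2\sqrt n\left(\frac{(1+\theta^2)^b+(1-\theta^2)^b}{2}\right)^m .$$

In case (A) the last factor equals $1$. In case (B), put $y=\theta^2bm\le\Lambda/16$. The last factor is then at most
$$\cosh(\theta^2b)^m\le\exp\big(\min\{y,\ y^2/(2m)\}\big).$$
If $k\le\log n$, then $y\le\frac18\log n$. Otherwise $y\le\frac18\sqrt{k\log n}$, and $y^2/(2m)\le\frac18\log n$. In every case $\mathbb E_Q[\mathcal L_J^2]\le2n^{5/8}$.

Let $\mathcal A_J$ be the event that the algorithm outputs the partition belonging to $J$. These events are disjoint. By two applications of Cauchy–Schwarz, the success probability is
$$\frac1{|W|}\sum_J\mathbb E_Q[\mathcal L_J\mathbf 1_{\mathcal A_J}]\le\frac1{|W|}\sum_J\sqrt{2n^{5/8}Q(\mathcal A_J)}\le\sqrt{\frac{2n^{5/8}}{|W|}}\le2n^{-3/16}.\qquad\square$$

### 2.2. Proof of Theorem 2

**The instance.** Let $q=k/2$, $N=n/2$ and $p=d/n$. The nodes are the pairs $(i,s)\in[N]\times\{\pm1\}$. Draw $z_1,\dots,z_N$ independently and uniformly from $\Omega$, and set
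$$\psi(i,s)=sz_i,\qquad M_{uv}=p\big(1+2\epsilon H(\psi(u),\psi(v))\big).$$
The perturbations at $(i,1)$ and $(i,-1)$ cancel, so every $d_u$ equals $d$.

For two distinct labels $a,b$, the distance between their neighbor distributions is $4\epsilon$ times the fraction of $i$ with $H(a,z_i)\ne H(b,z_i)$. This fraction has mean at least $1/2$. By Hoeffding's inequality it is below $1/4$ with probability at most $e^{-N/8}$. A union bound gives the claimed separation.

The three fixed nodes are $(1,1)$, $(2,1)$ and $(2,-1)$. Thus $x=\mathbf 1[z_1=z_2]-\mathbf 1[z_1=-z_2]$ and $\mathbb E[x^2]=2/k$.

**Reduction to a sum over graphs.** Let $\Delta=(n/k^2)^{1/4}$. Entries of $\widehat M$ joining nodes with the same index $i$ are independent of $z$ and of all other entries. Averaging $f$ over them preserves $\mathbb E[fx]$ and does not increase $\mathbb E[f^2]$, so we discard them.

Regard each remaining pair $e=\{(i,s),(j,s')\}$ as one of four parallel edges $ij$ in a multigraph on $[N]$, and put
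$$Y_e=ss'(\widehat M_e-p)/(2\epsilon p).$$
Given $z$, the $Y_e$ are independent with means $H_e=H(z_i,z_j)$. Since $M_e(1-M_e)\ge p/4$, their variances $\nu_e$ are at least $1/\lambda$, where $\lambda=16\epsilon^2p$.

For an edge set $\alpha$, let $Y_\alpha$ and $H_\alpha$ denote products over $\alpha$. Define numbers $\kappa_\alpha$ recursively by
$$\mathbb E[xH_\alpha]=\sum_{\beta\subseteq\alpha}\kappa_\beta\,\mathbb E[H_{\alpha\setminus\beta}], \tag{4}$$
and let $g=\sum_{|\beta|\le\Delta}\kappa_\beta\prod_{e\in\beta}(Y_e-H_e)/\nu_e$. Conditioning on $z$ and using (4) gives $\mathbb E[gY_\alpha]=\mathbb E[xY_\alpha]$ for $|\alpha|\le\Delta$. These monomials span the polynomials of degree at most $\Delta$, so $\mathbb E[fx]=\mathbb E[fg]$. The terms of $g$ are orthogonal, and hence
$$\mathbb E[fx]^2\le\mathbb E[f^2]\sum_{|\alpha|\le\Delta}\kappa_\alpha^2\lambda^{|\alpha|}. \tag{5}$$

The next lemma is where the structure of $H$ is used. Let $\operatorname{rk}(\gamma)$ be the number of vertices of $\gamma$ minus its number of components. Call $\gamma$ *even* if all its degrees are even.

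**Lemma 6** *For every multigraph $\gamma$, with loops allowed, $|\mathbb E[H_\gamma]|\le q^{|\gamma|/2-\operatorname{rk}(\gamma)}$. If $\gamma$ is not even, then $\mathbb E[H_\gamma]=0$.*

**Proof:** Negating the label of a vertex of odd degree negates $H_\gamma$, which proves the second claim. Both sides of the first claim factor over components. So assume $\gamma$ is even and connected, and induct on its number of vertices.

If there is one vertex, or if all degrees are at least $4$, the exponent is nonnegative and the bound is trivial. Otherwise some vertex $w$ has exactly two edges, leading to vertices $i,j\ne w$. By (3), averaging over $z_w$ replaces these edges by the factor $\mathbf 1[z_i=z_j]-\mathbf 1[z_i=-z_j]$.

If $i=j$ this factor is $1$, and deleting $w$ leaves the exponent unchanged. If $i\ne j$, form $\gamma'$ by deleting $w$ and identifying $i$ with $j$. Each event $z_j=\pm z_i$ has probability $1/(2q)$, and conditioned on it the remaining product has mean $\pm\mathbb E[H_{\gamma'}]$. So $|\mathbb E[H_\gamma]|\le|\mathbb E[H_{\gamma'}]|/q$. The graph $\gamma'$ is even and connected, with two fewer edges and two fewer vertices. Its exponent is therefore larger by exactly one, which completes the induction. □

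**Lemma 7** *We have $\kappa_\alpha=0$ unless $\alpha$ is connected and its vertices of odd degree are exactly $1$ and $2$. If such an $\alpha$ has $\ell\le\Delta$ edges and $v$ vertices, and $\chi=\ell-v+1$, then*
$$|\kappa_\alpha|\le\Delta^\chi q^{\ell/2+1-v}.$$

**Proof:** Let $\bar\beta$ be $\beta$ together with a new vertex joined to $1$ and $2$. By (3), $\mathbb E[xH_\beta]=\mathbb E[H_{\bar\beta}]$. Unrolling (4) gives
$$\kappa_\alpha=\sum(-1)^j\,\mathbb E[H_{\bar\beta}]\prod_{i=1}^j\mathbb E[H_{\gamma_i}], \tag{6}$$
summed over all $j\ge0$ and all ordered decompositions $\alpha=\beta\sqcup\gamma_1\sqcup\dots\sqcup\gamma_j$ with every $\gamma_i$ nonempty. In a nonzero term, $\bar\beta$ and all the $\gamma_i$ are even. This proves the claim about degrees.

Connectivity follows by induction. Suppose $\alpha$ has the required degrees. Let $\alpha_1$ be its component containing $1$ and $2$, and suppose $\alpha_2=\alpha\setminus\alpha_1$ is nonempty. By induction, the only proper subsets $\beta$ contributing to (4) lie in $\alpha_1$. Their terms sum to $\mathbb E[xH_{\alpha_1}]\mathbb E[H_{\alpha_2}]=\mathbb E[xH_\alpha]$, so $\kappa_\alpha=0$.

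Now let $\alpha$ be connected. Rank is subadditive and $\operatorname{rk}(\bar\alpha)=v$, so Lemma 6 bounds each term of (6) by $q^{(\ell+2)/2-v}$ in absolute value. To count the nonzero terms, fix a spanning tree of $\alpha$. A nonempty even subgraph contains a non-tree edge and is determined by its non-tree edges. Each nonzero term is thus determined by a map from the $\chi$ non-tree edges to $\{0,\dots,\chi\}$. There are at most $(\chi+1)^\chi\le\Delta^\chi$ such maps. □

**Summing.** Each $\alpha$ with $\kappa_\alpha\ne0$ is traced by an Euler trail from $1$ to $2$. Of the $\ell-1$ interior positions of the trail, $v-2$ are first visits to vertices other than $1$ and $2$. The other $\chi$ positions, and the vertices in them, can be chosen in at most $\Delta^{2\chi}$ ways. Each step has four parallel edges to choose from. So there are at most $4^\ell N^{v-2}\Delta^{2\chi}$ such $\alpha$ with given $\ell$ and $\chi$. Substituting $v=\ell-\chi+1$,
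$$\sum_{|\alpha|\le\Delta}\kappa_\alpha^2\lambda^{|\alpha|}\le\frac1N\sum_{\ell\ge1}\left(\frac{4N\lambda}{q}\right)^\ell\sum_{\chi\ge0}\left(\frac{q^2\Delta^4}{N}\right)^\chi .$$
The first ratio is $64\epsilon^2d/k\le1/2$ and the second is $1/2$. The sum is therefore at most $4/n=(2k/n)\mathbb E[x^2]$, and (5) gives the theorem. □

## 3. Algorithm and Proof

We now assume the hypotheses of Theorem 3. Let $E=\widehat M-M$. Let $\widehat D$ be the diagonal matrix of the observed degrees $\widehat d_u$, and put $\operatorname{vol}(A)=\sum_{u\in A}\widehat d_u$. We use the normalization of [12] with these observed degrees:
$$\widehat L=\widehat D^{-1/2}\widehat M\widehat D^{-1/2},\qquad L=\widehat D^{-1/2}M\widehat D^{-1/2}.$$

We need a bound of Bandeira and van Handel [4, Corollary 3.12 and Remark 3.13]. Let $X$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. If $|X_{uv}|\le b$ and $\sum_v\mathbb E[X_{uv}^2]\le a^2$ for all $u$, then for all $s\ge0$,
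$$\Pr\big[\|X\|\ge C_0a+s\big]\le n\exp\big(-s^2/(C_0b^2)\big). \tag{7}$$

**Lemma 8** *With probability at least $1-\delta$, every $u$ satisfies $|E_u|_\psi\le\epsilon d_u/320$ and $\widehat d_u\ge d_u/2$, and*
$$\eta:=\|\widehat L-L\|\le C_1/\sqrt d .$$

**Proof:** $|E_u|_\psi$ is the largest of at most $2^k$ signed sums of the entries of $E_u$. Each sum has variance at most $d_u$. By Bernstein's inequality, the first claim fails for some $u$ with probability at most $n2^ke^{-c\epsilon^2d}\le\delta/2$. The second claim follows because $|\widehat d_u-d_u|\le|E_u|_\psi$.

Now apply (7) to $X=D^{-1/2}ED^{-1/2}$ with $a=s=1/\sqrt d$ and $b=1/d$. The failure probability is at most $ne^{-d/C_0}\le\delta/2$, and the second claim gives $\eta\le2\|X\|$. □

We assume these conclusions from now on. The rest of the proof is deterministic, so no sample splitting is needed.

Let $\widehat L^{(k)}$ be the optimal rank $k$ approximation of $\widehat L$. Since $L$ has rank at most $k$, the matrix $\widehat L^{(k)}-L$ has norm at most $2\eta$ and rank at most $2k$. As in [21], it follows that
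$$\|\widehat L^{(k)}-L\|_F^2\le8k\eta^2. \tag{8}$$

### 3.1. Our Algorithm

Call a partition $z$ *$t$-accurate* if it has at most $k$ cells and coincides with $\psi$ outside some set $T$ with $\operatorname{vol}(T)\le t$. The algorithm knows $t$ but not $T$. It therefore measures a vector by the most mass it can have on volume $t$:
$$\|x\|_t=\max\Big\{\sum_wa_w|x_w|\ :\ a\in[0,1]^V,\ \sum_wa_w\widehat d_w\le t\Big\}.$$
This norm is a fractional knapsack value, and is computed by sorting. For $\operatorname{vol}(T)\le t$, the definition and Cauchy–Schwarz give
$$\sum_{w\in T}|x_w|\le\|x\|_t\le|x|_1,\qquad\|x\|_t^2\le t\sum_wx_w^2/\widehat d_w. \tag{9}$$

> **Refined Partition**$(\widehat M,k,\epsilon)$:
> 1. Let $\widetilde M=\widehat D^{1/2}\widehat L^{(k)}\widehat D^{1/2}$. Put $\widehat P_u=\widehat M_u/\widehat d_u$ and $\widetilde P_u=\widetilde M_u/\widehat d_u$.
> 2. Let $z=\{V\}$ and $t=\operatorname{vol}(V)$.
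> 3. While $t\ge1$: define $\rho(u,v)=|\widehat P_u-\widehat P_v|_z+2\|\widetilde P_u-\widetilde P_v\|_t$, replace $z$ by **Cluster**$(\rho)$, and halve $t$.
> 4. Return $z$.

> **Cluster**$(\rho)$:
> 1. For $i=1,\dots,k$, while unassigned nodes remain:
>    - Choose an unassigned $u_i$ maximizing the volume of the set $K_i$ of unassigned nodes within distance $\epsilon/10$ of $u_i$.
>    - Assign to cell $i$ all unassigned nodes within distance $\epsilon/5$ of $u_i$.
> 2. Add any leftover nodes to cell $1$, and return the cells.

### 3.2. Analysis

We show that one pass of Step 3 turns a $t$-accurate partition into a $t/2$-accurate one. Fix a $t$-accurate $z$ and its exceptional set $T$. The distance $\rho$ can mislead us in two ways. Summing over the wrong cells may cancel a true difference between rows, and the rows are observed with noise.

#### 3.2.1. Systematic Error

The second term of $\rho$ restores whatever the first loses to cancellation.

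**Lemma 9** *If $\psi(u)\ne\psi(v)$, then $|P_u-P_v|_z+2\|P_u-P_v\|_t\ge\epsilon$.*

**Proof:** Let $x=P_u-P_v$. For each $A\in z$, the set $A\setminus T$ lies in one part. By (2) and (9),
$$\epsilon\le|x|_1=\sum_{A\in z}|x(A\setminus T)|+\sum_{w\in T}|x_w|\le|x|_z+2\sum_{w\in T}|x_w|\le|x|_z+2\|x\|_t.\qquad\square$$

#### 3.2.2. Random Error

Let $e_u=|\widehat P_u-P_u|_z+2\|\widetilde P_u-P_u\|_t$. Call $u$ *good* if $e_u\le\epsilon/20$, and let $B$ be the set of nodes that are not good.

**Lemma 10** $\operatorname{vol}(B)\le t/6$.

**Proof:** Put $\widetilde E=\widetilde M-M$. Then
$$\widehat d_u(\widehat P_u-P_u)=E_u+(d_u-\widehat d_u)P_u,\qquad\widehat d_u(\widetilde P_u-P_u)=\widetilde E_u+(d_u-\widehat d_u)P_u.$$
Hence $\widehat d_ue_u\le|E_u|_z+2\|\widetilde E_u\|_t+3|E_u|_\psi$.

Let $\Pi$ be the coordinate projection onto $T$. Since $z$ and $\psi$ coincide outside $T$,
$$|E_u|_z\le|E_u|_\psi+|\Pi E_u|_\psi+|\Pi E_u|_z.$$
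Lemma 8 gives $4|E_u|_\psi/\widehat d_u\le\epsilon/40$. So $e_u\le\epsilon/40+f_u$, where
$$\widehat d_uf_u=|\Pi E_u|_\psi+|\Pi E_u|_z+2\|\widetilde E_u\|_t .$$

For either partition $y\in\{\psi,z\}$, Cauchy–Schwarz gives
$$\sum_u\frac{|\Pi E_u|_y^2}{\widehat d_u}\le k\sum_{A\in y}\big|(\widehat L-L)\widehat D^{1/2}\mathbf 1_{A\cap T}\big|_2^2\le k\eta^2t.$$
By (9) and (8),
$$\sum_u\frac{\|\widetilde E_u\|_t^2}{\widehat d_u}\le t\,\|\widehat L^{(k)}-L\|_F^2\le8k\eta^2t.$$
The triangle inequality now yields $\sum_u\widehat d_uf_u^2\le(2+2\sqrt8)^2k\eta^2t\le64k\eta^2t$. Every $u\in B$ has $f_u>\epsilon/40$, so
$$\operatorname{vol}(B)\le\frac{1600\cdot64\,C_1^2\,k}{\epsilon^2d}\,t .$$
This is at most $t/6$ when $C$ is large. □

#### 3.2.3. Proof of Theorem 3

By the triangle inequality and Lemma 9, two good nodes have $\rho\le\epsilon/10$ if they are in the same part, and $\rho\ge9\epsilon/10$ otherwise. Each round of **Cluster** therefore assigns good nodes of at most one part. Moreover, by the greedy choice,
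$$\text{at the start of round } i,\text{ the unassigned good nodes of any one part have volume at most }\operatorname{vol}(K_i). \tag{10}$$

Call round $i$ *wasted* if $K_i\subseteq B$. In any other round $K_i$ contains a good node, and the round assigns all remaining good nodes of that node's part. So the rounds that are not wasted exhaust distinct parts.

The sets $K_i$ are disjoint. By (10), the good nodes assigned in wasted rounds have total volume at most $\operatorname{vol}(B)$. If $j$ rounds are wasted, then at most $j$ parts have good nodes left over. Match these parts to distinct wasted rounds. By (10) again, the leftover good nodes have total volume at most $\operatorname{vol}(B)$.

Outside $B$ and these two sets of good nodes, the new partition coincides with $\psi$. The exceptions have volume at most $3\operatorname{vol}(B)\le t/2$, so the new partition is $t/2$-accurate.

The initial partition is $\operatorname{vol}(V)$-accurate. After $O(\log n)$ passes we have $t<1$. Every $\widehat d_u$ is a positive integer, so the exceptional set is then empty. □

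### 3.3. Proof of Corollary 5

We apply Theorem 3 to the nodes of high degree. We then attach the other nodes by the minimum distance method of [13].

Let $\tau=C(k+\log(n/\delta))/(2\epsilon^2)$, so that $\tau\le\bar d/2$, and let $U=\{u:d_u\ge\tau\}$. In each part $A$, the nodes of $U$ carry a fraction $\phi_A\in[1/2,1]$ of the expected degree. Hence $P_u(A\cap U)=\phi_AP_u(A)$ for every $u$.

For $u$ in part $a$, let $p_a$ be the distribution on parts obtained by conditioning $P_u$ on $U$. The vector $(P_u(A))_A$ is the normalization of $(p_a(A)/\phi_A)_A$, which has $\ell_1$ norm at least $1$. We use the elementary inequality
$$\big|x/|x|_1-y/|y|_1\big|_1\le2|x-y|_1/|x|_1. \tag{11}$$
Together with (2), it gives $\epsilon\le4|p_a-p_b|_1$ for $a\ne b$. The graph induced on $U$ is thus an $\epsilon/4$-separated instance with expected degrees at least $\tau/2$. With probability at least $1-\delta/2$, Lemma 8 holds for this instance and we recover its partition.

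Pick one node of $U$ in each part $a$, and let $\widehat p_a$ be the empirical distribution of its edges over the parts of $U$. Lemma 8 and (11) give $|\widehat p_a-p_a|_1\le\epsilon/640$. Let $s_{ab}$ be the sign vector of $\widehat p_a-\widehat p_b$, with $\operatorname{sign}(0)=1$. Define
$$\|x\|_*=\max_{a,b}|\langle s_{ab},x\rangle|\le|x|_1.$$
For $a\ne b$ we have $\|\widehat p_a-\widehat p_b\|_*=|\widehat p_a-\widehat p_b|_1>\epsilon/5$.

The edges from a node $u\notin U$ into $U$ are independent of the graph on $U$, and their expected number is at least $d_{\min}/2$. Let $\widehat p_u$ be their empirical distribution over the parts. Apply Bernstein's inequality to each $s_{ab}$, including the all-ones vector $s_{aa}$, which controls the number of edges. This gives $\|\widehat p_u-p_{\psi(u)}\|_*\le\epsilon/20$ for all $u\notin U$, except with probability $2nk^2e^{-c\epsilon^2d_{\min}}\le\delta/2$. The $\widehat p_a$ nearest to $\widehat p_u$ in $\|\cdot\|_*$ is then the correct one. □

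## 4. Extensions

It is natural to ask whether $\ell_1$ can be replaced in Theorem 3 by a more sensitive distance. For $1\le\beta\le2$, consider
$$\Big(\sum_w|P_u(w)-P_v(w)|^\beta\,(P_u(w)+P_v(w))^{1-\beta}\Big)^{1/\beta}.$$
This is the $\ell_1$ distance at $\beta=1$, and is equivalent to the Hellinger distance at $\beta=2$. For a clique of size $K=o(n)$ planted in $G(n,1/2)$, it has order $(K/n)^{1/\beta}$. Theorem 3 for this distance would therefore find cliques of size $n^{1-\beta/2+o(1)}$. Under the planted clique conjecture, $\beta=1$ is the only member of this family for which the theorem holds.

Two questions remain. For $k\ge\sqrt n$ and $\epsilon\to0$, Theorem 2 can be applied only with fewer parts, and we do not know the polynomial time threshold. Also, Theorem 1 uses a part of size one. It would be interesting to know how the information-theoretic threshold falls as the smallest part grows.

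## Appendix: Proof of Theorem 4

We first test whether two nodes share a part, given a candidate partition $y$ with at most $k$ cells. We then let the candidates compete. We may take $d=d_{\min}$.

**The test for $u,v$ and $y$.** Ignore the columns $u$ and $v$. Keep each remaining edge at $u$ with probability $d/d_u$, and each at $v$ with probability $d/d_v$. Let $X_w$ and $Y_w$ indicate the kept edges $uw$ and $vw$. They are independent, with means $dP_u(w)$ and $dP_v(w)$.

Let $s=X-Y$ and let $S$ be its support. Put $N_A=|S\cap A|$ for $A\in y$. Define a matrix $\Gamma$ on $S$ by $\Gamma_{ww'}=1/N_A$ when $w\ne w'$ lie in the same cell $A$, and $\Gamma_{ww'}=0$ otherwise. The test *rejects* if $s^T\Gamma s>C_2\Lambda$.

**Lemma 11** *For a suitable $C_2$, and $d\ge C\Phi$ with $C$ large, the following hold. If $\psi(u)=\psi(v)$, then for each fixed $y$ the test rejects with probability at most $n^{-24}$. If $\psi(u)\ne\psi(v)$ and $y=\psi$, it accepts with probability at most $n^{-24}$.*

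**Proof:** Given $S$, the $s_w$ with $w\in S$ are independent signs with means
$$\theta_w=d\,(P_u(w)-P_v(w))/\Pr[w\in S].$$
Write $s=\theta+\zeta$ on $S$. The matrix $\Gamma$ has zero diagonal, $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\le k$. The $\zeta_w$ are independent, centered and bounded by $2$, so the Hanson–Wright inequality [24] gives
$$\Pr\big[|\zeta^T\Gamma\zeta|>a\ \big|\ S\big]\le2\exp\big(-c\min\{a^2/\|\Gamma\|_F^2,\ a/\|\Gamma\|\}\big).$$
Choose $C_2$ so that this is at most $n^{-26}$ at $a=C_2\Lambda$. If $\psi(u)=\psi(v)$ then $\theta=0$, and the first claim follows.

For the second claim, put $\mu_A=\sum_{w\in S\cap A}|\theta_w|$ and $\mu=\sum_A\mu_A$. By (2), summing over the parts that meet $S$,
$$Z:=\theta^T\Gamma\theta=\sum_A\frac{\mu_A^2-\sum_{w\in S\cap A}\theta_w^2}{N_A}.$$
Each numerator is nonnegative and at least $\mu_A(\mu_A-1)$, so it is at least $(\mu_A-1)_+^2$. By Cauchy–Schwarz,
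$$Z\ge(\mu-k)_+^2/|S|.$$

Both $\mu$ and $|S|$ are sums of independent variables in $[0,1]$, with $\mathbb E[\mu]\ge\epsilon d-2$ and $\mathbb E|S|\le2d$. Chernoff bounds give $\mu\ge\epsilon d/2$ and $|S|\le4d$, except with probability $n^{-26}$. Since $\epsilon d\ge4k$, we then have $Z\ge\epsilon^2d/64\ge C\Lambda/64$.

For the cross term, note that $|\Gamma\theta|_2^2\le\sum_A\mu_A^2/N_A\le Z+k$. By Hoeffding's inequality, except with probability $n^{-26}$,
$$2|\theta^T\Gamma\zeta|\le C_3\sqrt{(Z+k)\log n}\le Z/2+C_4\Lambda.$$
Outside the three exceptional events, $s^T\Gamma s\ge Z/2-(C_2+C_4)\Lambda$. This exceeds $C_2\Lambda$ when $C$ is large. □

**The tournament.** Let $y\ne y'$ be partitions with at most $k$ cells. A pair of nodes is *disputed* if exactly one of $y,y'$ separates it. Fix, independently of the data, a maximal matching of disputed pairs.

For each pair in the matching, run the test once with $y$ and once with $y'$, using fresh coins. If either run rejects, the pair votes for the partition that separates it. Otherwise it votes for the other partition. We output a partition that wins a strict majority against every other, if there is one. There is at most one.

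Consider the contest between $\psi$ and a fixed $y$, with a matching of size $j\ge1$. By Lemma 11, each pair votes against $\psi$ with probability at most $2n^{-24}$.

We use Finner's inequality [15] in the following form. If events depend on independent variables, and each variable affects at most two of the events, then the probability that all of them occur is at most the square root of the product of their probabilities. Each edge affects at most two votes, because the pairs are disjoint. So at least $j/2$ votes go against $\psi$ with probability at most $2^j(2n^{-24})^{j/4}$.

By maximality of the matching, $y$ coincides with $\psi$ outside the $2j$ matched nodes. There are at most $n^{2j}$ ways to choose these nodes and at most $n^{2j}$ ways to place them. Hence $\psi$ fails to win some contest with probability at most
$$\sum_{j\ge1}n^{4j}\,2^j\,(2n^{-24})^{j/4}\le\sum_{j\ge1}(3/n^2)^j\le1/n,$$
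where we used $n\ge d\ge4$. □
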